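\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\diag}{diag}

\title{2D Eigenvalue Problem:\\
An Elementary Proof of the Finiteness Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A$ and $C$ be Hermitian matrices of order $n$, with $C$ indefinite.
A theorem of Su, Lu and Bai says that $(A,C)$ has finitely many
2D-eigenvalues exactly when the pair $(A-\sigma I,C)$ is regular for every
real $\sigma$. We give a short proof that needs no analytic perturbation
theory and no assumption on multiplicities. It consists mainly of
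differentiating one polynomial identity satisfied by $A-\mu C$ and applying
the Euclidean algorithm. We also give a short proof that a 2D-eigenvalue
always exists. With B\'ezout's theorem added, the argument shows that the
number of 2D-eigenvalues, when finite, is at most $n(n-1)$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Given Hermitian matrices $A,C\in\C^{n\times n}$ with $C$ indefinite, the
\emph{two dimensional eigenvalue problem} (2DEVP) asks for $\mu,\lambda\in\R$
and $x\in\C^n$ such that
\begin{equation}\label{eq:2devp}
(A-\mu C)x=\lambda x,\qquad x^HCx=0,\qquad x^Hx=1.
\end{equation}
A solution $(\mu,\lambda,x)$ is a \emph{2D-eigentriplet}, and the point
$(\mu,\lambda)$ is a \emph{2D-eigenvalue}.

Su, Lu and Bai \cite{SLB} introduced this problem to study the optimization
of the eigenvalues of $H(\mu)=A-\mu C$; see \cite{LSB} for algorithms and
applications. They showed that a 2D-eigenvalue always exists. Their main
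theorem, Theorem~\ref{thm:main} below, states that the 2D-eigenvalues are
finite in number if and only if $(A-\sigma I,C)$ is regular for all real
$\sigma$. Their proof starts from Rellich's theorem on analytic eigenvalues
and eigenvectors \cite{Rellich}, and describes the 2D-eigenvalues through the
slopes of the analytic eigencurves. It excludes accumulation in bounded
regions by the identity theorem, with separate arguments at crossings and
away from them. It then treats large $|\mu|$ by applying Rellich's theorem a
second time, to $-C+\epsilon A$.

The closest later work known to us is that of Plestenjak \cite{Ple} on
general bivariate pencils. His \emph{2D points} are defined by $y^HCx=0$ for
some left and right eigenvectors $y$ and $x$, so they include the
2D-eigenvalues. When the shifted pairs are regular, they are the common zeros
of $p(\mu,\lambda)=\det(\lambda I-H(\mu))$ and $\partial p/\partial\mu$
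\cite[Lemma~2.3]{Ple}. Generically there are $n(n-1)$ of them in $\C^2$ (see
also \cite{MP}), and Plestenjak deduces this upper bound for the 2D points at
which $\lambda$ is a simple eigenvalue of $H(\mu)$. If $H(\mu)$ has $n$
distinct eigenvalues for all but finitely many $\mu$, he obtains all the 2D
points from the eigenvalues of a singular pencil of order $2n^2$
\cite[Theorem~4.1]{Ple}. These results do not give the whole of
Theorem~\ref{thm:main}. If $p$ has a repeated factor, there can be a curve of
2D points but only finitely many 2D-eigenvalues (Example~\ref{ex:double}).

Our aim is an elementary proof of the full theorem. It rests on one
observation: if \emph{any} polynomial $q(\mu,\lambda)$ vanishes on the
eigencurves of $H(\mu)$, then $\partial q/\partial\mu$ vanishes at every
2D-eigenvalue. We may therefore replace $p$ by such a polynomial of least
degree in $\mu$, and eliminate $\mu$ by the Euclidean algorithm. No eigenvalue
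or eigenvector is differentiated, and crossings, repeated eigencurves and
large $|\mu|$ need no separate treatment.

The ingredients are classical. Identity \eqref{eq:secant} below is a
difference form of the Hellmann--Feynman formula; it is used with analytic
eigenvectors in \cite[Section~4]{SLB}. Identity \eqref{eq:power} is the
simplest case of the Daleckii--Krein formula \cite[Chapter~V]{Bhatia}. The
elimination step is the usual argument that two plane curves without a common
component meet in a finite set \cite[Section~1.6]{Fulton}. We prove each of
these in the form needed.

Section~\ref{sec:param} contains two propositions on $H(\mu)$.
Section~\ref{sec:exist} treats existence. Section~\ref{sec:number}, which does
not depend on Section~\ref{sec:exist}, proves the finiteness criterion and
then the bound $n(n-1)$. Section~\ref{sec:concl} concludes.

\section{The parameter eigenvalue problem}\label{sec:param}

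For $\mu\in\R$, let $\lambda_1(\mu)\ge\dots\ge\lambda_n(\mu)$ be the
eigenvalues of $H(\mu)$. These continuous functions are the \emph{sorted
eigencurves}. The union of their graphs is
\[
\Gamma=\{(\mu,\lambda)\in\R^2 : p(\mu,\lambda)=0\},
\qquad p(\mu,\lambda)=\det(\lambda I-H(\mu)).
\]
The polynomial $p$ is monic in $\lambda$ and has total degree $n$. Every
2D-eigenvalue lies on $\Gamma$. Since $H(\mu)$ is Hermitian,
$H(\mu)x=\lambda x$ with $\lambda$ real implies $x^HH(\mu)=\lambda x^H$.

The first proposition will be used to produce 2D-eigenvalues.

\begin{proposition}\label{prop:secant}
Let $(t_k,s_k)\in\Gamma$ converge to $(\mu,\lambda)$, with $t_k\ne\mu$. Then
there is a unit vector $x$ such that $H(\mu)x=\lambda x$ and, along a
subsequence,
\[
\frac{s_k-\lambda}{t_k-\mu}\longrightarrow -x^HCx .
\]
\end{proposition}

\begin{proof}
Choose unit vectors $x_k$ with $H(t_k)x_k=s_kx_k$, and pass to a subsequence
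on which $x_k\to x$. Then $x$ is a unit vector and $H(\mu)x=\lambda x$.
Computing $x^H(H(t_k)-H(\mu))x_k$ in two ways gives
\begin{equation}\label{eq:secant}
(s_k-\lambda)\,x^Hx_k=-(t_k-\mu)\,x^HCx_k .
\end{equation}
Divide by $t_k-\mu$ and use $x^Hx_k\to1$.
\end{proof}

The second proposition restricts where 2D-eigenvalues can lie. We write
$q_\mu=\partial q/\partial\mu$.

\begin{proposition}\label{prop:key}
If $q\in\C[\mu,\lambda]$ vanishes on $\Gamma$, then $q_\mu$ vanishes at every
2D-eigenvalue.
\end{proposition}

\begin{proof}
Write $q(\mu,\lambda)=\sum_j a_j(\mu)\lambda^j$. For real $t$, the matrix
$H(t)$ is diagonalizable and $q(t,\cdot)$ vanishes at its eigenvalues. Hence
\begin{equation}\label{eq:annih}
\sum_j a_j(t)H(t)^j=0\qquad\text{for all }t\in\R.
\end{equation}
Let $(\mu,\lambda,x)$ be a 2D-eigentriplet, and put $m_j(t)=x^HH(t)^jx$. Then
$m_j(\mu)=\lambda^j$, and $m_0$ is constant. For $j\ge1$ the product rule
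gives
\begin{equation}\label{eq:power}
m_j'(\mu)=-\sum_{i=0}^{j-1}x^HH(\mu)^i\,C\,H(\mu)^{j-1-i}x
=-j\lambda^{j-1}x^HCx=0 .
\end{equation}
By \eqref{eq:annih}, $\sum_j a_j(t)m_j(t)=0$ for all real $t$. Differentiating
at $t=\mu$ leaves $\sum_j a_j'(\mu)\lambda^j=0$, that is,
$q_\mu(\mu,\lambda)=0$.
\end{proof}

\section{Existence and variational characterization}\label{sec:exist}

The two theorems of this section are due to Su, Lu and Bai
\cite[Theorems~5.2--5.4]{SLB}. Proposition~\ref{prop:secant} takes the place
of analytic perturbation theory in the proof of the first. The second then
follows as in their paper.

\begin{theorem}\label{thm:extremum}
If a sorted eigencurve $\lambda_j$ has a local extremum at $\mu$, then
$(\mu,\lambda_j(\mu))$ is a 2D-eigenvalue.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:secant} with $s_k=\lambda_j(t_k)$, once for
$t_k=\mu+1/k$ and once for $t_k=\mu-1/k$. For large $k$, the difference
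quotients are nonnegative in one case and nonpositive in the other. So
$x^HCx$ takes both a nonpositive and a nonnegative value on the unit sphere of
$\ker(H(\mu)-\lambda_j(\mu)I)$. The unit sphere of a nonzero complex subspace
is connected, so $x^HCx$ vanishes somewhere on it.
\end{proof}

\begin{theorem}\label{thm:exist}
The 2DEVP \eqref{eq:2devp}, with $C$ indefinite, has a solution. Moreover,
with $N=\{x\in\C^n: x^Hx=1,\ x^HCx=0\}$,
\[
\min_{\mu\in\R}\lambda_1(\mu)=\max_{x\in N}x^HAx,
\qquad
\max_{\mu\in\R}\lambda_n(\mu)=\min_{x\in N}x^HAx .
\]
\end{theorem}

\begin{proof}
For every unit vector $x$,
\begin{equation}\label{eq:rayleigh}
\lambda_1(\mu)\ge x^HAx-\mu\,x^HCx .
\end{equation}
Since $x^HCx$ takes both signs, $\lambda_1(\mu)\to+\infty$ as
$|\mu|\to\infty$. Thus $\lambda_1$ has a minimizer $\mu_*$, and
Theorem~\ref{thm:extremum} gives a 2D-eigentriplet
$(\mu_*,\lambda_1(\mu_*),x_*)$. By \eqref{eq:rayleigh},
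$\lambda_1(\mu_*)\ge x^HAx$ on $N$, and equality holds at $x_*$. This is the
first identity. Applying it to $(-A,-C)$ gives the second.
\end{proof}

\section{Number of 2D-eigenvalues}\label{sec:number}

For real $\sigma$, the pair $(A-\sigma I,C)$ is \emph{regular} if
$p(\cdot,\sigma)$ is not the zero polynomial, and \emph{singular} otherwise.
Thus it is singular exactly when $\Gamma$ contains the horizontal line
$\R\times\{\sigma\}$. We count 2D-eigenvalues as distinct points of $\R^2$.

\begin{theorem}[{\cite[Theorem~6.1]{SLB}}]\label{thm:main}
The set of 2D-eigenvalues of $(A,C)$ is finite if and only if
$(A-\sigma I,C)$ is regular for every $\sigma\in\R$.
\end{theorem}

Each direction comes from one proposition.

\begin{proposition}\label{prop:line}
If $\sigma\in\R$ and $(A-\sigma I,C)$ is singular, then $(\mu,\sigma)$ is a
2D-eigenvalue for every $\mu\in\R$.
\end{proposition}

\begin{proof}
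Apply Proposition~\ref{prop:secant} to the points $(\mu+1/k,\sigma)\in\Gamma$.
All the difference quotients are zero, so the resulting unit eigenvector
satisfies $x^HCx=0$.
\end{proof}

The next proposition needs no regularity assumption.

\begin{proposition}\label{prop:values}
There is a nonzero polynomial $r$ in one variable such that $r(\lambda)=0$ for
every 2D-eigenvalue $(\mu,\lambda)$.
\end{proposition}

\begin{proof}
Among the nonzero polynomials in $\C[\mu,\lambda]$ that vanish on $\Gamma$
($p$ is one), choose $q$ of least degree in $\mu$. Regard $q$ as a polynomial
in $\mu$ over the field $\C(\lambda)$ of rational functions.

If $q$ had a repeated factor over this field, clearing denominators would give
\[
c(\lambda)\,q=g^2h,\qquad 0\ne c\in\C[\lambda],\quad
g,h\in\C[\mu,\lambda],\quad \deg_\mu g\ge1 .
\]
Then $gh$ would be a nonzero polynomial that vanishes on $\Gamma$ and has
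smaller degree in $\mu$ than $q$, a contradiction.

Since the field has characteristic zero, it follows that $q$ and $q_\mu$ are
coprime in $\C(\lambda)[\mu]$. The Euclidean algorithm expresses $1$ as a
combination of them. Clearing denominators again, we obtain
\begin{equation}\label{eq:euclid}
u\,q+v\,q_\mu=r(\lambda),\qquad u,v\in\C[\mu,\lambda],\quad
0\ne r\in\C[\lambda].
\end{equation}
At a 2D-eigenvalue, $q$ vanishes because the point is on $\Gamma$, and $q_\mu$
vanishes by Proposition~\ref{prop:key}. Hence $r(\lambda)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If some pair $(A-\sigma I,C)$ is singular, Proposition~\ref{prop:line} gives
infinitely many 2D-eigenvalues. Suppose that all these pairs are regular, and
let $(\mu,\lambda)$ be a 2D-eigenvalue. By Proposition~\ref{prop:values},
there are finitely many choices for $\lambda$. For each choice, $\mu$ is one
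of the at most $n$ roots of the nonzero polynomial $p(\cdot,\lambda)$.
\end{proof}

The following example shows why the proof uses $q$ rather than $p$.

\begin{example}\label{ex:double}
Let $A=\diag(A_0,A_0)$ and $C=\diag(C_0,C_0)$, where
\[
A_0=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad
C_0=\begin{bmatrix}1&0\\0&-1\end{bmatrix}.
\]
Then $p=(\lambda^2-\mu^2-1)^2$, and all shifted pairs are regular. Both $p$
and $p_\mu$ vanish on the whole hyperbola $\Gamma$, so each of its points is a
2D point in the sense of \cite{Ple}. For $q=\lambda^2-\mu^2-1$, however,
$q_\mu=-2\mu$, and \eqref{eq:euclid} can be taken to be
$q-\tfrac{\mu}{2}q_\mu=\lambda^2-1$. This leaves only the points $(0,\pm1)$.
Both are 2D-eigenvalues, with $x=(1,\pm1,0,0)^T/\sqrt2$. \hfill$\Box$
\end{example}

Proposition~\ref{prop:key} also yields an explicit count. For this supplement
only, we use B\'ezout's theorem in the following form: two nonzero polynomials
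in $\C[\mu,\lambda]$ of total degrees $d$ and $e$, with no common nonconstant
factor, have at most $de$ common zeros in $\C^2$ \cite[Section~5.3]{Fulton}.

\begin{theorem}\label{thm:count}
Let $S$ be the set of real $\sigma$ for which $(A-\sigma I,C)$ is singular,
and let $m=|S|$. Then $m\le n$, and the set of 2D-eigenvalues consists of
$\R\times S$ and at most $(n-m)(n-m-1)$ other points. In particular, if this
set is finite, it has at most $n(n-1)$ elements.
\end{theorem}

\begin{proof}
Factor $p=s(\lambda)f_1^{e_1}\cdots f_\ell^{e_\ell}$ in $\C[\mu,\lambda]$,
where $e_i\ge1$ and the $f_i$ are irreducible, pairwise nonproportional, and
of positive degree in $\mu$. A real number $\sigma$ lies in $S$ if and only if
$\lambda-\sigma$ divides $p$, that is, if and only if $s(\sigma)=0$. Hence
$m\le\deg s\le n$, and $f=f_1\cdots f_\ell$ has total degree $d\le n-m$.

Every point of $\R\times S$ is a 2D-eigenvalue by
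Proposition~\ref{prop:line}. If $\ell=0$, then $\Gamma$ has no other points,
so assume $\ell\ge1$. The polynomial $sf$ vanishes on $\Gamma$. By
Proposition~\ref{prop:key}, every 2D-eigenvalue with $\lambda\notin S$ is
therefore a common zero of $f$ and $f_\mu$. Now
\[
f_\mu\equiv (f_i)_\mu\prod_{j\ne i}f_j \pmod{f_i},
\]
and $f_i$ divides none of the factors on the right, since $(f_i)_\mu$ is
nonzero and has smaller degree in $\mu$ than $f_i$. So $f$ and $f_\mu$ have no
common nonconstant factor. By B\'ezout's theorem they have at most $d(d-1)$
common zeros.
\end{proof}

\begin{remark}
If $C$ is nonsingular, then $p(\cdot,\sigma)$ has leading coefficient $\det C$
for every $\sigma$, so there are at most $n(n-1)$ 2D-eigenvalues. The pair
$(A_0,C_0)$ of Example~\ref{ex:double} attains this bound for $n=2$. We make
no claim of sharpness for larger $n$.
\end{remark}

\begin{remark}
We also recover \cite[Theorem~6.2]{SLB}: a real analytic eigencurve
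$\widetilde\lambda:\R\to\R$ either is constant and consists of
2D-eigenvalues, or carries only finitely many. The constant case is
Proposition~\ref{prop:line}. Otherwise $s(\widetilde\lambda(\mu))$ is not
identically zero, so $f(\mu,\widetilde\lambda(\mu))\equiv0$ by analyticity.
No polynomial $f(\cdot,\sigma)$ is zero, because $\lambda-\sigma$ does not
divide $f$. Hence the curve meets $\R\times S$ in a finite set, and
Theorem~\ref{thm:count} applies to its remaining points.
\end{remark}

\section{Conclusion}\label{sec:concl}

At a 2D-eigentriplet $(\mu,\lambda,x)$, every function $x^HH(t)^jx$ is
stationary at $t=\mu$. Each polynomial equation for the eigencurves therefore
yields a second equation for the 2D-eigenvalues. This fact, the Euclidean
algorithm and one convergent subsequence of eigenvectors prove the finiteness
criterion of Su, Lu and Bai in full. B\'ezout's theorem then shows that the
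generic count $n(n-1)$ is an upper bound whenever the set of 2D-eigenvalues is
finite.

\end{document}
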